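# THE CONVEX HULL OF THE RING LOADING PROBLEM WITH INTEGER DEMAND SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Ring Loading Problem with integer demand splitting (RLP) on an undirected ring with $n$ nodes. Integer bounds may be imposed on the clockwise traffic of each commodity, while the capacity variable has no upper bound. Park, Lee and Park gave a strengthened LP which determines the minimum capacity, and left open the inequality description of the convex hull of the feasible solutions. We give such a description in the original variables. It adds two explicit families of inequalities to the LP relaxation, and can be separated by at most $n/2$ minimum cut computations. The convex hull can have $2^{\Omega(n^2)}$ facets, and its facets can require coefficients of order $n^2$. Finally, we show that the LP relaxation has Chvátal rank at most $2n-1$ and split rank at most $4\log_2 n$. In the worst case, both bounds are tight up to a constant factor.

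**Keywords:** Network flow, integer programming, ring loading problem, convex hull, Chvátal rank, split rank

## 1. Introduction

Optical networks are often built from rings, because a ring stays connected when one link fails. In a bidirectional ring, the traffic between two nodes can be divided between the two paths joining them. All links receive the same capacity, so the busiest link determines the capacity to be installed.

The Ring Loading Problem with integer demand splitting (RLP) asks for a division of every demand into two integer parts which minimizes this capacity. Lee and Chang [10] treated it heuristically. Exact polynomial time algorithms are due to Vachani et al. [14], Myung [11] and Wang [15], the last of which runs in linear time.

Park, Lee and Park [12] studied RLP by linear programming. They added a quadratic number of rounding inequalities to the relaxation (LP) and obtained a program (LP′). Their main result, theorem 2 of [12], says that the optimal extreme points of (LP′) are integral if (LP) has no integrality gap, and that (LP′) has a larger value than (LP) otherwise. As a consequence, the minimum capacity is the value of (LP′) rounded up. This result concerns one objective function, and (LP′) can have fractional extreme points. The complete inequality description of the convex hull is left open in section 4 of [12].

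A polyhedral description whose number of variables and constraints is linear in the number of commodities was given in [1], of which we have seen only the abstract. In view of it, we claim no novelty for the existence of a compact formulation, or for polynomial solvability under general linear objectives. Our theorem 2 shows that a description of that size needs auxiliary variables. We ask which inequalities describe the convex hull in the original variables, and how many rounds of cutting planes are needed to reach it. On a ring with $n$ nodes, the answers are as follows.

- Two explicit families of inequalities, added to (LP), give the convex hull for all integer demands and bounds (theorem 1). Thus every extreme point is integral, whatever the objective and whether or not (LP) has a gap. The program (LP′) already gives the convex hull if at most two nodes have odd total demand (corollary 1).
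- Some instances have $2^{\Omega(n^2)}$ facets, and some require coefficients of order $n^2$ (theorem 2).
- The worst-case Chvátal rank is $\Theta(n)$ and the worst-case split rank is $\Theta(\log n)$, starting from either (LP) or (LP′) (theorems 3 and 4). In contrast, the one round used in [12] determines the minimum capacity.

Section 2 gives the formulation and its network structure. Section 3 describes the convex hull, and section 4 determines the two ranks. Section 5 contains concluding remarks and a separation algorithm.

## 2. Analysis of LP Relaxation

The ring has nodes $V=\{1,\dots,n\}$, $n\ge3$, and links $E=\{e_1,\dots,e_n\}$, where $e_v=(v,v+1)$ and indices are taken modulo $n$. We use the following notation.

- $K$ : set of commodities, where $k\in K$ has end nodes $o_k<d_k$ and a positive integer demand $r_k$,
- $P_k^+,P_k^-$ : links of the clockwise path from $o_k$ to $d_k$, and the remaining links,
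- $x_k$ : clockwise traffic of $k$, with integer bounds $0\le l_k\le u_k\le r_k$,
- $z$ : capacity of the ring, and $y=(x,z)$,
- $\chi^D$ : incidence vector of a set $D$. For a vector $c$, we write $c(D)=\sum_{j\in D}c_j$.

Let $R_e=-\sum_{k:\,e\in P_k^-}r_k$. The unused capacity of link $e$ is

$$w_e=R_e+z-\sum_{k:\,e\in P_k^+}x_k+\sum_{k:\,e\in P_k^-}x_k .$$

The feasible set of (LP) is
$$P=\{y \mid l\le x\le u,\ w_e\ge0\text{ for all }e\in E\}.$$
Let $P_I$ be the convex hull of the integer points of $P$. Requiring only $x$ to be integral gives the same convex hull. RLP minimizes $z$ over $P_I$.

Let $E_0$ and $E_1$ be the sets of links with $R_e$ even and odd, respectively. The feasible set of (LP′) is
$$\bar P=\{y\in P\mid w_e+w_f\ge1\text{ for all }e\in E_0,\ f\in E_1\}.$$
At every integer point,
$$w_e\equiv R_e+z+x(K)\pmod 2,\quad\text{for all }e\in E. \tag{1}$$

Regard each link as a clockwise arc and each commodity as an arc from $o_k$ to $d_k$. For $S\subseteq V$, let $E^+(S)$ and $K^+(S)$ be the links and commodities leaving $S$, and let $E^-(S)$ and $K^-(S)$ be those entering $S$. Put $E(S)=E^+(S)\cup E^-(S)$ and $K(S)=K^+(S)\cup K^-(S)$. Note that $|E^+(S)|=|E^-(S)|\le n/2$.

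**Proposition 1** Let $w\in\mathbb R^E$ and $x\in\mathbb R^K$. Then $w$ is the vector of unused capacities of $(x,z)$ for some $z$, which is then unique, if and only if for all $S\subseteq V$,
$$w(E^+(S))-w(E^-(S))=\sum_{k\in K^+(S)}(r_k-2x_k)-\sum_{k\in K^-(S)}(r_k-2x_k). \tag{2}$$

*Proof.* Both sides are additive over the nodes of $S$. For $S=\{v\}$, the right-hand side is the load of $e_{v-1}$ minus the load of $e_v$. So (2) says that $w_e$ plus the load of $e$ has the same value $z$ on all links. □

For $i=0,1$, define
$$Q_i=\{y\in P\mid w_e\ge1\text{ for all }e\in E_i\}.$$
The next statement follows from (1) and proposition 2 of [12], applied with shifted right-hand sides. We include a proof for completeness.

**Proposition 2** $P_I=\operatorname{conv}(Q_0\cup Q_1)$.

*Proof.* See Appendix. □

**Proposition 3** If $y\in\bar P$ and $w_e=0$ for some link $e$, then $y\in P_I$.

*Proof.* If $e\in E_i$, then $w_f\ge1$ for all $f\in E_{1-i}$. Hence $y\in Q_{1-i}$. □

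**Remark 1** This recovers theorem 2 of [12]. If (LP) and (LP′) have the same value, an optimal extreme point of $\bar P$ has some $w_e=0$. It lies in $P_I\subseteq\bar P$, so it is an extreme point of $P_I$ and is integral.

## 3. A Complete Linear Description

For $S\subseteq V$ and $J\subseteq K(S)$, put $\bar S=V\setminus S$ and $\bar J=K(S)\setminus J$. For $i=0,1$, define the affine functions

$$s_{S,J}=\sum_{k\in J\cap K^+(S)}(x_k-l_k)+\sum_{k\in J\cap K^-(S)}(u_k-x_k),$$
$$g^i_{S,J}=w(E^+(S))-|E^+(S)\cap E_i|+2s_{S,J}.$$

By (2), the difference $a^i_{S,J}=g^{1-i}_{\bar S,\bar J}-g^i_{S,J}$ is an integer constant. Explicitly,
$$a^i_{S,J}=|E^+(S)\cap E_i|-|E^-(S)\cap E_{1-i}|+\sum_{k\in K^+(S)}(2\beta_k-r_k)-\sum_{k\in K^-(S)}(2\beta_k-r_k), \tag{3}$$
where $\beta_k=l_k$ for $k\in(J\cap K^+(S))\cup(\bar J\cap K^-(S))$, and $\beta_k=u_k$ otherwise. If $l=0$ and $u=r$, the two sums together contribute $r(\bar J)-r(J)$.

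For $D\subseteq E$, let $\delta_i(D)=|D\cap E_i|-|D\cap E_{1-i}|$.

**Definition 1** For $i=0,1$, the family $\mathcal C_i$ consists of the following pairs $(g,a)$.

*i)* The *link pairs* $(w_e-1,\,1)$ with $e\in E_i$. Their *order* is $q=1$.

*ii)* The *set pairs* $(g^i_{S,J},\,a^i_{S,J})$ with
$$a^i_{S,J}\ge0\quad\text{and}\quad\delta_i(E^-(S))<a^i_{S,J}<\delta_i(E^+(S)). \tag{4}$$
Their order is $q=|E^+(S)|$.

Every $(g,a)\in\mathcal C_i$ satisfies $0\le a\le q\le n/2$ and
$$g\ge0\text{ on }Q_i,\qquad g\ge-a\text{ on }Q_{1-i},\qquad g\ge-q\text{ on }P. \tag{5}$$
For a set pair, the middle inequality holds because $g+a=g^{1-i}_{\bar S,\bar J}$.

We first describe $P_I$ with one additional parameter. The method is to project the formulation of a union of polyhedra (Balas [2]; see also Conforti and Wolsey [5]) by a network flow argument. Kis and Horváth [9] use this method for other disjunctions. We need Hoffman's theorem [8]: a digraph with real arc bounds $\underline c\le\bar c$ has a circulation within these bounds if and only if, for each node set, the sum of $\bar c$ over the entering arcs is at least the sum of $\underline c$ over the leaving arcs.

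**Proposition 4** A point $y\in P$ belongs to $P_I$ if and only if there are $\lambda_0,\lambda_1\ge0$ with $\lambda_0+\lambda_1=1$ such that
$$g(y)+a\lambda_{1-i}\ge0,\quad\text{for all }(g,a)\in\mathcal C_i,\ i=0,1. \tag{6}$$

*Proof.* If $y\in P_I$, write $y=\lambda_0y^0+\lambda_1y^1$ with $y^i\in Q_i$. Then (5) gives (6).

Conversely, suppose that (6) holds. The link pairs give
$$w_e\ge\lambda_i,\quad\text{for all }e\in E_i,\ i=0,1. \tag{7}$$
We claim that for all $S\subseteq V$ and $J\subseteq K(S)$,
$$\Phi_{S,J}:=\lambda_0\,g^0_{S,J}(y)+\lambda_1\,g^1_{\bar S,\bar J}(y)\ge0. \tag{8}$$
With $a=a^0_{S,J}$, we have $\Phi_{S,J}=g^0_{S,J}(y)+a\lambda_1=g^1_{\bar S,\bar J}(y)-a\lambda_0$. By (7),
$$g^0_{S,J}(y)\ge-\lambda_1\delta_0(E^+(S)),\qquad g^1_{\bar S,\bar J}(y)\ge\lambda_0\delta_0(E^-(S)).$$
So (7) alone implies (8) unless $\delta_0(E^-(S))<a<\delta_0(E^+(S))$. In that case, $(g^0_{S,J},a)\in\mathcal C_0$ if $a\ge0$, and $(g^1_{\bar S,\bar J},-a)\in\mathcal C_1$ if $a\le0$. Then (8) is one of the inequalities (6). This proves the claim.

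If some $\lambda_i=1$, then $y\in Q_i$ by (7). So assume $\lambda_0,\lambda_1>0$. We seek a circulation with value $\omega_e$ on link $e$ and $2\eta_k$ on commodity $k$, subject to
$$-\lambda_0(w_e-\chi^{E_0}_e)\le\omega_e\le\lambda_1(w_e-\chi^{E_1}_e), \tag{9}$$
$$-\min\{\lambda_0(x_k-l_k),\lambda_1(u_k-x_k)\}\le\eta_k\le\min\{\lambda_0(u_k-x_k),\lambda_1(x_k-l_k)\}. \tag{10}$$
The intervals (9) are nonempty by (7), and the intervals (10) contain zero. For a set $S$, the upper bounds of the entering arcs minus the lower bounds of the leaving arcs sum to $\min_J\Phi_{S,J}$. Indeed, $J$ records the commodities for which the term with $\lambda_0$ is selected in (10). By (8) and Hoffman's theorem, the circulation exists.

Adding a multiple of $(\omega,\eta)$ to $(w,x)$ preserves (2). By proposition 1, the vectors
$$(w,x)+(\omega,\eta)/\lambda_0\quad\text{and}\quad(w,x)-(\omega,\eta)/\lambda_1$$
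define points $y^0$ and $y^1$ with $y=\lambda_0y^0+\lambda_1y^1$. Conditions (9) and (10) say exactly that $y^0\in Q_0$ and $y^1\in Q_1$. Hence $y\in P_I$. □

The following theorem answers the question left open in [12].

**Theorem 1** $P_I$ is the set of points of $P$ which satisfy
$$g+a\ge0,\quad\text{for all }(g,a)\in\mathcal C_0\cup\mathcal C_1, \tag{11}$$
$$bg+ah+ab\ge0,\quad\text{for all }(g,a)\in\mathcal C_0,\ (h,b)\in\mathcal C_1\text{ with }a,b\ge1. \tag{12}$$

*Proof.* For pairs with $a=0$, conditions (6) and (11) coincide. Let $\theta_i$ be the maximum of $0$ and the numbers $-g(y)/a$ over all $(g,a)\in\mathcal C_i$ with $a\ge1$. The remaining conditions of proposition 4 are $\lambda_1\ge\theta_0$, $\lambda_0\ge\theta_1$ and $\lambda_0+\lambda_1=1$. They can be met if and only if $\theta_0+\theta_1\le1$. Writing this out for every choice of terms in the two maxima gives (12) and the rest of (11). □

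The inequalities added in (LP′) are the members of (12) formed from two link pairs. Call a node $v$ *odd* if its total demand $r(K(\{v\}))$ is odd. The odd nodes are those at which a link of $E_0$ meets a link of $E_1$.

**Corollary 1** If at most two nodes are odd, then $\bar P=P_I$.

*Proof.* It suffices to show that there is no set pair. By (1), at an integer point all numbers $w_e-\chi_e^{E_0}$ have one parity and all numbers $w_e-\chi_e^{E_1}$ have the other. Hence $a^i_{S,J}\equiv|E^+(S)|\pmod2$. The numbers $\delta_i(E^\pm(S))$ have this parity as well, so (4) requires $\delta_i(E^+(S))-\delta_i(E^-(S))\ge4$. This difference equals $\sum_{v\in S}(\delta_i(\{e_v\})-\delta_i(\{e_{v-1}\}))$. The terms are alternately $2$ and $-2$ at the odd nodes of the ring and vanish elsewhere. So the difference is at most $2$. □

The corollary fails with four odd nodes. Take $n=4$ and unit demands on $(1,3)$ and $(2,4)$, with $l=0$ and $u=r$. The point $x=(1/2,1/2)$, $z=3/2$ lies in $\bar P$, while (11) with $S=\{2,4\}$ gives $z\ge2$.

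The variables in (11) and (12) have integer coefficients of size $O(n^2)$, independently of the demands. We now show that this order of magnitude and an exponential number of inequalities are both necessary. The next proposition supplies the instances, here and in section 4.

**Proposition 5** Let $\mathcal S$ be a partition of $V$, let $D\subseteq E$, and let $U$ be a set of unit-demand commodities joining different classes of $\mathcal S$. Suppose that $|D\cap E(S)|+|U\cap K(S)|$ is even for each $S\in\mathcal S$. Then we can add $n-|\mathcal S|$ commodities, each with both ends in one class, so that the following hold with $l=0$ and $u=r$.

*i)* $\{E_0,E_1\}=\{D,E\setminus D\}$.

*ii)* The map $y\mapsto(w,x_U)$ is an affine bijection onto the solution set of the equations (2) for $S\in\mathcal S$.

*iii)* $y$ is integral if and only if $(w,x_U)$ is integral and $w\equiv\chi^{E_0}$ or $w\equiv\chi^{E_1}\pmod 2$.

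*iv)* $y\in P$ whenever $w\ge0$, $w(E)\le n$ and $0\le x_U\le1$.

*Proof.* See Appendix. □

The system (11), (12) is symmetric in $E_0$ and $E_1$. So, when using proposition 5, we may assign these two names as we wish.

**Theorem 2** The following hold with $l=0$, $u=r$ and distinct node pairs.

*i)* For each $n$ divisible by $4$, there is an instance with $|K|=m+n-2$, where $m=n^2/4$, in which (11) defines at least $\binom{m}{m/2}$ distinct facets of $P_I$.

*ii)* For all positive integers $a,b$, there is an instance with $n=2(a+b+4)$ in which an inequality (12) with these $a,b$ defines a facet. If $a$ and $b$ are coprime, then in every inequality with integer coefficients defining this facet, the coefficient of $z$ has absolute value at least $ab+a+b$.

*Proof.* See Appendix. □

Taking $b=a+1$ in *ii)* gives a coefficient of at least $(1/16-o(1))n^2$.

## 4. Analysis of Cutting Plane Rank

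Call an affine function of $y$ *integral* if its coefficients and constant term are integers. Let $Q$ be a rational polyhedron. Its *Chvátal closure* is obtained by adding $\pi\ge0$ for every integral $\pi$ with $\pi>-1$ on $Q$. Its *split closure* is the intersection, over all integral $\pi$, of
$$Q^\pi=\operatorname{conv}\{y\in Q\mid\pi(y)\le0\text{ or }\pi(y)\ge1\}.$$
Both closures are rational polyhedra [6, 13], and the first contains the second. Write $Q^{(t)}$ and $Q^{[t]}$ for their $t$-th iterates, respectively. The corresponding *rank* is the least $t$ for which the iterate is the convex hull of the integer points of $Q$. We use the fact that
$$F^{(1)}=F\cap Q^{(1)},\quad\text{for every face }F\text{ of }Q \tag{13}$$
(Schrijver [13, section 23.1]).

For $e\in E_0$ and $f\in E_1$, the functions $(w_e+w_f-1)/2$ and $(w_e-w_f+1)/2$ are integral. The first of them shows that $P^{[1]}\subseteq P^{(1)}\subseteq\bar P$.

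Emptying a face and then rounding is a standard way to bound the Chvátal rank [7, 13]. Here proposition 3 allows a face to be emptied in one round, regardless of its dimension.

**Proposition 6** Let $\phi$ be integral and nonnegative on $P_I$. Let $t\ge1$ and $\Delta>0$.

*i)* If $\Delta$ is an integer and $\phi\ge-\Delta$ on $P^{(t)}$, then $\phi\ge-\Delta+1$ on $P^{(t+2)}$.

*ii)* If $\phi\ge-\Delta$ on $P^{[t]}$, then $\phi>-\Delta/2$ on $P^{[t+2]}$.

*Proof.* *i)* The possibly empty face $F=\{y\in P^{(t)}\mid\phi(y)=-\Delta\}$ is disjoint from $P_I$. By proposition 3, every $w_e$ is positive on $F$. So $w_e\ge1$ on $F^{(1)}$ for all $e$, and $F^{(1)}\subseteq F\cap Q_0=\emptyset$. By (13), $\phi>-\Delta$ on $P^{(t+1)}$. One more round gives the claim.

*ii)* Fix a link $e$. A point of $P^{[t]}$ with $w_e\le0$ has $w_e=0$ and lies in $P_I$ by proposition 3. A point with $w_e\ge1$ has $\Delta w_e\ge\Delta$. In both cases $\phi+\Delta w_e\ge0$, so this inequality holds on $P^{[t+1]}$.

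Now let $e\in E_0$ and $f\in E_1$, and take $\pi=(w_e-w_f+1)/2$. On both sides of this split we have $|w_e-w_f|\ge1$, and hence $\min\{w_e,w_f\}\le(w_e+w_f-1)/2$. Therefore
$$\phi+\Delta(w_e+w_f-1)/2\ge0\quad\text{on }P^{[t+2]}.$$
If $y\in P^{[t+2]}$ has $\phi(y)<0$, then $y\notin Q_0\cup Q_1$. We can thus choose $e$ and $f$ with $w_e,w_f<1$, and obtain $\phi(y)>-\Delta/2$. □

Applying part *i)* directly to (12) gives only a quadratic bound. To get a linear bound, we pass through intermediate inequalities which follow the Euclidean algorithm on $a$ and $b$.

**Proposition 7** Let $a,b,t$ be positive integers. Let $\phi,\psi$ be integral, with $\phi\ge a$, $\psi\ge0$ on $Q_0$ and $\phi\ge0$, $\psi\ge b$ on $Q_1$. If $\phi,\psi\ge0$ on $P^{(t)}$, then $b\phi+a\psi\ge ab$ on $P^{(t+2(a+b-1))}$.

*Proof.* We use induction on $a+b$, and assume $a\ge b$ by symmetry. The function $\phi'=\phi+\psi-b$ is at least $a-b$ on $Q_0$ and at least $0$ on $Q_1$, so it is nonnegative on $P_I$. It is at least $-b$ on $P^{(t)}$. Applying proposition 6 *i)* $b$ times gives $\phi'\ge0$ on $P^{(t+2b)}$.

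If $a=b$, we are done. Otherwise, apply the induction hypothesis to $\phi',\psi$ with the integers $a-b$, $b$ and $t+2b$. It gives $b\phi'+(a-b)\psi\ge(a-b)b$ on $P^{(t+2b+2(a-1))}$, which is the required inequality. □

**Theorem 3** For every instance, $P$ has Chvátal rank at most $2n-1$ and split rank at most $4\log_2n$.

*Proof.* By theorem 1, it suffices to derive (11) and (12). For a pair $(g,a)$ of order $q$, (5) and proposition 6 *i)* give $g+a\ge0$ after $1+2(q-a)\le n+1$ Chvátal rounds. Now take (12), with pairs of orders $q$ and $q'$, and apply proposition 7 to $\phi=g+a$ and $\psi=h+b$. The number of rounds is at most
$$1+2\max\{q-a,\,q'-b\}+2(a+b-1)\le2(q+q')-1\le2n-1.$$

For the split rank, let $\phi$ be the left-hand side of (11) or (12). By (5), $\phi\ge-n^2/4$ on $P$, where for (12) we use $ab-bq-aq'\ge-qq'$. Put $j=\lceil\log_2(n^2/4)\rceil\ge1$. By proposition 6 *ii)*, $\phi>-1$ on $P^{[1+2j]}$. So $\phi\ge0$ on $P^{[2+2j]}$, and $2+2j\le4\log_2n$. □

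For the lower bounds, we follow points which survive successive rounds. For Chvátal closures, this technique is due to Chvátal, Cook and Hartmann [3]. For split closures, it goes back to Cook, Kannan and Schrijver [6], and Conforti et al. [4] use it to obtain a logarithmic bound.

**Theorem 4** For each $n$ divisible by $4$, there is an instance with $n-2$ commodities, $l=0$ and $u=r$, in which $\bar P$ has Chvátal rank at least $n/4$. If $n\ge24$, its split rank is greater than $\frac12\log_2(n/2)$.

*Proof.* Put $q=n/2$, which is even. Apply proposition 5 with the odd-numbered and even-numbered nodes as the two classes, $D=\{e_2,e_4,\dots,e_n\}$ and $U=\emptyset$. We identify $y$ with $w$, which ranges over the space $w(E_0)=w(E_1)$. Denote this common value by $\sigma(w)$. Then $\sigma\ge q$ on $Q_0$ and on $Q_1$, and hence on $P_I$.

For $e\in E_i$, the point
$$y^e=q\chi^{\{e\}}+\chi^{E_{1-i}}$$
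is integral and feasible. Fix $f_0\in E_0$ and $f_1\in E_1$, and put $d=\chi^{\{f_0,f_1\}}$. By proposition 5 *iii)*, adding $2d$ preserves integrality.

*Chvátal rank.* For $j=0,\dots,q/2$, let
$$p_j=\tfrac12(y^{f_0}+y^{f_1})-jd .$$
Each $p_j$ is the midpoint of two integer points, so integral functions have half-integral values at it. Moreover, $p_0\in P_I$ and $p_{q/2}=\frac12\chi^E\in\bar P$.

Suppose that $p_{j+1}\in\bar P^{(t)}$ with $j\ge1$. By convexity, $p_j,p_{j-1}\in\bar P^{(t)}$. Let $\pi$ be integral with $\pi>-1$ on $\bar P^{(t)}$. Then $\pi\ge-1/2$ at these three points. If $\pi(p_j)<0$, all three values equal $-1/2$, and so $\pi(p_0)=-1/2$. This is impossible, since $\pi\ge0$ on $P_I$. Hence $p_j\in\bar P^{(t+1)}$.

It follows that $p_1\in\bar P^{(q/2-1)}$. As $\sigma(p_1)=q-1$, the Chvátal rank is at least $q/2$.

*Split rank.* Let $q\ge12$ and $p(\Delta)=(1-\Delta/q)\chi^E$, so that $\sigma(p(\Delta))=q-\Delta$. For either $i$, the point $p(0)$ is the average of the points $y^e$, $e\in E_i$. We claim that if a rational polyhedron $Q\supseteq P_I$ contains $p=p(\Delta)$, where $\Delta$ is a positive even integer, then $p(\Delta/4)\in Q^{[1]}$.

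Fix an integral $\pi$. Since $p(0)\in P_I\subseteq Q^\pi$, it suffices to find $\Delta'\ge\Delta/4$ with $p(\Delta')\in Q^\pi$. We may assume $0<\pi(p)<1$.

Suppose that $\pi$ is constant on each of the two sets $\{y^e\mid e\in E_i\}$. The differences within these sets span the kernel of $\sigma$, so $\pi$ depends only on $\sigma$. Then $\pi(p)=\pi(y^{f_0}-\Delta d)$ is an integer, a contradiction. Hence $\pi(y^e)\ne\pi(y^{e'})$ for some $i$ and some $e,e'\in E_i$. The vector $y^e-y^{e'}$ is $q/2$ times $2(\chi^{\{e\}}-\chi^{\{e'\}})$, and the latter is a difference of integer points. Thus $|\pi(y^e)-\pi(y^{e'})|\ge q/2$.

For each $f\in E_i$, choose $\mu_f\ge1$ such that $\pi$ equals $0$ or $1$ at $p+(y^f-p)/\mu_f$. This point lies in $Q^\pi$, and $\mu_f\ge|\pi(y^f)-\pi(p)|$. Consequently $\mu_e+\mu_{e'}\ge q/2$, and
$$M:=\sum_{f\in E_i}\mu_f\ge(q-2)+q/2\ge4q/3 .$$
The convex combination of these points with weights $\mu_f/M$ is
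$$p+\frac qM\,(p(0)-p)=p\big((1-q/M)\Delta\big).$$
Since $1-q/M\ge1/4$, the claim follows.

Finally, let $j=\lfloor\log_4q\rfloor-1$ and $\Delta=2\cdot4^j\le q/2$. Then $p(\Delta)\in\bar P$, and $j+1$ applications of the claim give $p(1/2)\in\bar P^{[j+1]}$. This point is not in $P_I$, so the split rank is at least $j+2>\log_4q$. □

Since $P_I\subseteq\bar P\subseteq P$, theorems 3 and 4 apply to both $P$ and $\bar P$. Inserting a node without demand changes neither polyhedron. Hence the worst-case ranks are $\Theta(n)$ and $\Theta(\log n)$, with no divisibility condition on $n$.

## 5. Concluding Remarks

We have described the convex hull of RLP in its original variables, and determined the order of the number of Chvátal and split rounds needed to reach it. Not every inequality in (11) and (12) defines a facet, and we leave open the best constants in theorems 3 and 4. The description also does not cover an upper bound on $z$, since the points $y^0,y^1$ in proposition 4 may have different capacities.

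Although the system is exponentially large, it can be separated by the discrete Newton method applied to the parameter $\lambda_1$. Let a rational point $y$ be given.

**Algorithm S :**

**Step 1 :** If $y\notin P$, return a violated constraint of $P$. If $y\in Q_0$, report $y\in P_I$ and stop. Otherwise, let $(g,a)$ be the link pair of a link $e\in E_0$ with the smallest $w_e$.

**Step 2 :** Set $\lambda_1=-g(y)/a$ and $\lambda_0=1-\lambda_1$. If $\lambda_1>1$, return (11) for $(g,a)$. If $w_f<\lambda_1$ for some $f\in E_1$, return (12) for $(g,a)$ and $(w_f-1,1)$.

**Step 3 :** Find $S,J$ minimizing $\Phi_{S,J}$. If the minimum is nonnegative, report $y\in P_I$ and stop.

**Step 4 :** If $a^0_{S,J}>0$, replace $(g,a)$ by $(g^0_{S,J},a^0_{S,J})$ and go to step 2. Otherwise, put $(h,b)=(g^1_{\bar S,\bar J},-a^0_{S,J})$. Return (11) for $(h,b)$ if $b=0$, and (12) for $(g,a)$ and $(h,b)$ if $b>0$.

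Each replacement increases $\lambda_1$, so (7) holds whenever step 3 is reached. That step finds a most violated Hoffman condition for (9) and (10), which takes one minimum cut computation. If none is violated, proposition 4 gives $y\in P_I$. Otherwise, the proof of (8) shows that the pair in step 4 belongs to $\mathcal C_0$ or $\mathcal C_1$, respectively. The inequality returned there is violated, because its left-hand side is $\Phi_{S,J}$ or $a\Phi_{S,J}$.

View each $\Phi_{S,J}$ as a line in $\lambda_1$ with slope $a^0_{S,J}$. A newly selected line is not below the previous one at the old value of $\lambda_1$, and is strictly below it at the new value. So the slopes selected in step 3 strictly decrease. The positive ones are integers smaller than $n/2$ by (4), and by the parity observed in corollary 1 they are at most $n/2-2$. Therefore Algorithm S uses at most $n/2$ minimum cut computations.

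## Appendix

**Proof of Proposition 2.** By (1), an integer point of $P$ has $w_e$ odd on all of $E_0$ or on all of $E_1$. So it lies in $Q_0\cup Q_1$. It remains to show that $Q_i\subseteq P_I$.

Let $A$ be the matrix with columns $\chi^{P_k^+}$. Then $Q_i$ is defined by the bounds and
$$2(Ax)_e-z-x(K)\le R_e-\chi_e^{E_i},\quad\text{for all }e\in E.$$
These right-hand sides have a common parity $\rho\in\{0,1\}$. The substitution $z=2\tau-\rho-x(K)$ gives
$$(Ax)_e-\tau\le(R_e-\chi_e^{E_i}-\rho)/2,$$
with integer right-hand sides. Up to the sign of the last column, the matrix has consecutive ones in each column, so it is totally unimodular. Hence every extreme point has integral $(x,\tau)$, and thus integral $(x,z)$. The only extreme ray of $Q_i$ increases $z$, and it is also a ray of $P_I$. □

**Proof of Proposition 5.** Add commodities which form a spanning tree on each class. For a tree commodity $k$, let $V_k$ be the component containing $o_k$ when $k$ is deleted from its tree. Then $k$ is the only tree commodity in $K(V_k)$. Choose $r_k\ge n+|U|$ with
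$$r_k\equiv|D\cap E(V_k)|+|U\cap K(V_k)|\pmod2 .$$

The incidence vectors of the classes and of the sets $V_k$ generate $\mathbb Z^V$. To see this, root each tree. Every subtree consisting of a node and its descendants is a class, a set $V_k$, or a class minus a set $V_k$. A single node is its subtree minus the subtrees of its children.

The congruence $r(K(S))\equiv|D\cap E(S)|\pmod 2$ holds for the classes and the sets $V_k$. Both sides are additive modulo $2$, so it holds for single nodes. Hence $R_e$ and $\chi^D_e$ change parity at the same nodes, which proves *i)*.

Similarly, (2) holds for all sets if and only if it holds for the classes and the sets $V_k$. The equations for the classes involve only $w$ and $x_U$. With $\xi=r-2x$, the equation for $V_k$ is
$$\xi_k=w(E^+(V_k))-w(E^-(V_k))-\xi(U\cap K^+(V_k))+\xi(U\cap K^-(V_k)). \tag{14}$$
It determines $x_k$, so *ii)* follows from proposition 1.

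The condition in *iii)* is necessary by (1). If it holds, then (14) gives $\xi_k\equiv r_k\pmod2$, because $|E(V_k)|$ is even. So $x$ is integral, and then so is $z$. Under the assumptions of *iv)*, (14) gives $|\xi_k|\le n+|U|\le r_k$, that is, $0\le x_k\le r_k$. □

**Proof of Theorem 2.** In both parts $P_I$ has dimension $|K|+1$, since $l_k<u_k$ for all $k$ and $z$ is unbounded above.

*i)* Let $q=n/2$ and $S=\{2,4,\dots,n\}$. Apply proposition 5 with $\mathcal S=\{S,\bar S\}$, $D=E_0=E^+(S)$, and $U$ consisting of all $m=q^2$ pairs between $S$ and $\bar S$. The parity assumption holds because $q$ is even.

For $J\subseteq U$ with $|J|=m/2$, (3) gives $a^0_{S,J}=0$, and (4) holds. So $g^0_{S,J}\ge0$ belongs to (11). In the coordinates $(w,x_U)$, the only equation is $g^0_{S,J}=g^1_{\bar S,\bar J}$, and the face is given by
$$w(E_0)+2s_{S,J}=q=w(E_1)+2s_{\bar S,\bar J}.$$

Set $w=1$ on $E_0$ and make every term of $s_{S,J}$ zero. Complete this in either of two ways:

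- Put $w_f=q$ on one link $f\in E_1$ and $w=0$ on the rest of $E_1$, with every term of $s_{\bar S,\bar J}$ zero.
- Put $w_f=q-2$ instead, with one term of $s_{\bar S,\bar J}$ equal to $1$ and the others zero.

By proposition 5, these are feasible integer points of the face. They span an affine space of dimension $q+m/2-1$ and differ only in the coordinates $E_1\cup\bar J$. Symmetrically, the face contains a family of the same dimension whose members differ only in $E_0\cup J$. So the face has dimension at least $2q+m-2=|K|$, and it is a facet.

Suppose that $J$ and $J'$ give the same facet. Then $g^0_{S,J}$ is a multiple of $g^0_{S,J'}$ plus a multiple of the equation. The coefficients on $E_1$ show that the second multiplier is $0$, and those on $E_0$ show that the first is $1$. The coefficients of $x_U$ then give $J=J'$.

*ii)* Let $q=a+2$, $q'=b+2$, $S=\{2,4,\dots,2q\}$ and $S'=\{2q+2,2q+4,\dots,n\}$. The four blocks $E^\pm(S)$ and $E^\pm(S')$ partition $E$. Let $D=E_0$ consist of $E^+(S)$, all but two links of $E^-(S)$, and two links of $E^-(S')$. Apply proposition 5 with the classes $S$, $S'$, $V\setminus(S\cup S')$ and $U=\emptyset$. The three numbers required to be even are $2q-2$, $2$ and $2q$. The equations say that $w(E^+(S))=w(E^-(S))$ and $w(E^+(S'))=w(E^-(S'))$.

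Put $g=w(E^+(S))-q$ and $h=w(E^+(S'))-q'$. By (3) and (4), $(g,a)\in\mathcal C_0$ and $(h,b)\in\mathcal C_1$. The following are feasible integer points:
$$w=\chi^{E_0}+2\chi^{\{e,f\}},\quad e\in E^-(S),\ f\in E^+(S'),$$
$$w=\chi^{E_1}+2\chi^{\{e,f\}},\quad e\in E^+(S),\ f\in E^-(S').$$
The first family has $(g,h)=(0,-b)$ and the second has $(g,h)=(-a,0)$. So both satisfy (12) with equality. Differences within the families span all vectors with sum zero on each of the four blocks, a space of dimension $n-4$. A difference between the families changes $g$ and adds one dimension. Hence the face has dimension $n-3=|K|$, and it is a facet.

The coefficient of $z$ in $bg+ah$ is $bq+aq'=2(ab+a+b)$. Adding $2$ to one link of $E^+(S)$ and one link of $E^-(S)$ preserves integrality and changes $bg+ah$ by $2b$. The same step for $S'$ changes it by $2a$. So, for coprime $a$ and $b$, the greatest common divisor of the coefficients of the variables divides $2$. Since the inequality of a facet is unique up to scaling, the last assertion follows. □
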